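\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Worst-Case Error of Model Averaging with Block Momentum\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In M-AVG, $P$ learners each take $K$ stochastic gradient steps, and a global learner applies momentum $\mu$ to their average displacement. We determine its worst-case error on smooth nonconvex objectives up to absolute constants, simultaneously in all parameters. The result needs no bounded gradients and covers every step size allowed by the theorem of Cong and Liu. We also show that the largest convergent step size has order $L^{-1}\min\{1,(1-\mu)/(\mu^2K)\}$. Over $N$ rounds, tuned momentum lowers the error caused by local steps from order $N^{-2/3}$ to order $N^{-4/5}$, and schedules fixed in advance do no better. The number of rounds needed for a linear speedup grows like $P^{1/3}$ instead of $P$.
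\end{abstract}

\section{Introduction}
Large models are trained on many processors, and synchronization takes a large share of the training time. A standard remedy is to let each processor run several steps before the models are averaged.

This method is called K-AVG \cite{ZC} or Local SGD. Its usual nonconvex guarantee contains a \emph{drift} term of order $N^{-2/3}$, caused by the local steps \cite{Kol}. A large server learning rate suppresses this term \cite{Kar}. Lower bounds on the drift are known for convex objectives \cite{Woo,GYM,Pat}, and for learners with different data \cite{Kar}. Glasgow, Yuan and Ma \cite{GYM} point out that theirs do not cover a server learning rate.

Momentum goes back to Polyak \cite{Pol}. On one processor its nonconvex convergence has been studied through energy functions \cite{ZK,GPS}, through an auxiliary sequence \cite{YLL}, and by unrolling the momentum \cite{Def}. It can fail to converge at step sizes that are safe for quadratics \cite{GTD}.

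Momentum on the averaged update appears as BMUF \cite{CH}, FedAvgM \cite{Hsu}, SlowMo \cite{Wang} and M-AVG \cite{CL}. Cong and Liu \cite{CL} bound the average squared gradient of M-AVG under a bounded gradient assumption, and derive tuning rules from that bound. The closest other results are the nonconvex upper bounds of Wang et al.\ \cite{Wang} and Sun et al.\ \cite{Sun}, which do not need bounded gradients. Khaled et al.\ \cite{Kha} treat convex objectives, and Sharma et al.\ \cite{Sha} characterize the stability of outer Nesterov momentum on random quadratics. We know of no matching nonconvex lower bound for block momentum. Without one, comparing guarantees cannot show that momentum helps.

In this paper we find the worst-case error itself. Our contributions are the following.
\begin{itemize}
\item We prove a four-term upper bound (Theorem \ref{upper}) and show that each term is attained (Theorem \ref{lower}). When $\eta KL\gg(1-\mu)^2$, momentum amplifies the drift, and we find the exact order of the amplification.
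\item We locate the step size at which convergence is lost, up to a constant factor, for all $K$ and $\mu$ (Theorem \ref{range}).
\item We obtain the tuned rates of M-AVG and K-AVG (Corollary \ref{tuned}). Their drift terms cannot be improved by schedules, or by selecting or averaging iterates (Theorem \ref{sched}).
\end{itemize}
For small steps our upper bound has the familiar shape found in \cite{Wang,Sun}, and we do not claim that shape as new. What is new is the sharp bound on the whole range, the threshold, and the lower bounds. The latter hold with identical data on all learners, for every number of learners and every batch size.

Section 2 describes the algorithm and the assumptions. Section 3 contains the results, their proofs and the resulting tuning guidelines. Section 4 concludes.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. There are $N$ rounds, $P$ learners and $K$ local steps per round. The batch size is $B$ and the step size is $\eta$. The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve only absolute positive constants.

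\section{Algorithm and Model}
We minimize $F:\R^d\to\R$ from a starting point $w_1$.
\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item $\nabla F$ is $L$-Lipschitz, and $F(w_1)-\inf F\le\Delta$, where $L,\Delta>0$.
\item A query at $w$ returns $g(w;\xi)$, with a fresh independent $\xi$, such that $\E g(w;\xi)=\nabla F(w)$ and $\E\|g(w;\xi)-\nabla F(w)\|^2\le\sigma^2$.
\end{itemize}
\end{assumption}
These are the conditions of \cite{CL} without the bound $\|\nabla F\|^2\le M$.

Let $v_1=0$ and $\mu\in[0,1)$. In round $n$, learner $j$ sets $w^j_{n,0}=w_n$ and runs
\[
w^j_{n,k+1}=w^j_{n,k}-\frac{\eta}{B}\sum_{i=1}^B g(w^j_{n,k};\xi^j_{n,k,i}),\qquad k=0,\dots,K-1 .
\]
The global learner then computes
\[
d_n=\frac1P\sum_{j=1}^Pw^j_{n,K}-w_n,\qquad v_{n+1}=\mu v_n+\alpha d_n,\qquad w_{n+1}=w_n+v_{n+1}.
\]
M-AVG is the case $\alpha=1$, and K-AVG also has $\mu=0$. We allow a server learning rate $\alpha\ge1$, as in \cite{Wang}. Write
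\[
\theta=1-\mu,\qquad h=\alpha\eta K,\qquad s^2=\frac{\sigma^2}{BK},\qquad
\Err=\sup\ \frac1N\sum_{n=1}^N\E\|\nabla F(w_n)\|^2 .
\]
The supremum is over all dimensions and all instances satisfying Assumption \ref{ass}, with the parameters of the algorithm held fixed.

\section{Main Results}
Define $\Psi=T_1+T_2+T_3+T_4$, where
\[
T_1=\frac{\theta\Delta}{hN},\qquad T_2=\frac{L\Delta}{\theta N},\qquad
T_3=\frac{\alpha\eta L\sigma^2}{\theta PB},\qquad
T_4=\Big(1+\frac{hL}{\theta^2}\Big)\frac{L^2\eta^2(K-1)\sigma^2}{B}.
\]

\subsection{Convergence of M-AVG}
\begin{theorem}\label{upper}
Suppose that
\begin{equation}\label{cond}
(2K-1)\,\alpha\eta L\le1-\mu .
\end{equation}
Then $\Err\le6T_1+30T_2+82T_3+203T_4$ for every $N\ge1$.
\end{theorem}

\begin{remark}
The step size conditions of \cite[Theorem 1]{CL} imply \eqref{cond} with $\alpha=1$. For $K\ge2$ the bound there has order
\[
T_1+\frac{\eta KL\sigma^2}{\theta^3PB}+\frac{L^2\eta^2K^2\sigma^2}{\theta^2B}+\frac{\mu^2\eta KLM}{\theta^3}.
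\]
Theorem \ref{upper} removes the last term. It gains a factor of order $K/\theta^2$ in the second term and at least $K/\theta$ in the third. The term $T_2$ exceeds $2T_1$ only if $hL>2\theta^2$. In that case $\mu>1/2$, and the bound of \cite{CL} exceeds the trivial bound $M$.
\end{remark}

\begin{proof}
We combine the heavy-ball energy \cite{Pol,ZK} with a recursion for the inner product of gradient and velocity, a quantity also used in \cite{GPS,Def}. Condition \eqref{cond} gives $hL\le\theta$ and $(K-1)\eta L\le\theta/2$. All second moments are finite because $\nabla F$ is Lipschitz.

\emph{One round.} Let $g_n=\nabla F(w_n)$ and condition on the past of round $n$. Write
\[
\alpha d_n=-h(g_n+e_n+\zeta_n),
\]
where $e_n$ is determined by the past and $\zeta_n$ has conditional mean zero. The learners are conditionally i.i.d., so we drop the index $j$.

The numbers $m_k=\E\|w_{n,k}-w_n\|$ satisfy
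\[
m_k\le\eta L\sum_{i<k}m_i+k\eta\|g_n\|+\eta\sigma\sqrt{k/B}.
\]
For $k<K$ we have $k\eta L\le1/2$. Using $\sum_{i<k}\sqrt i\le\frac23k^{3/2}$, induction gives $m_k\le\frac43k\eta\|g_n\|+\frac32\eta\sigma\sqrt{k/B}$. Put $\beta^2=L^2\eta^2(K-1)\sigma^2/B$. Then
\[
\|e_n\|\le\frac LK\sum_{k<K}m_k\le\frac\theta3\|g_n\|+\frac{3}{2\sqrt2}\beta .
\]
Since $(x+y)^2\le\frac65x^2+6y^2$,
\begin{equation}\label{bias}
\|e_n\|^2\le\tfrac{2}{15}\theta^2\|g_n\|^2+\tfrac{27}{4}\beta^2 .
\end{equation}

The map $w\mapsto w-\eta\nabla F(w)$ is $(1+\eta L)$-Lipschitz, so it multiplies a variance by at most $(1+\eta L)^2$. Hence, for any $\eta$,
\begin{equation}\label{var}
\E\|w_{n,K}-\E w_{n,K}\|^2\le W:=\frac{\eta^2\sigma^2}{B}\sum_{k<K}(1+\eta L)^{2k}.
\end{equation}
Under \eqref{cond} each power is at most $\mathrm e$, so $\E\|\zeta_n\|^2\le\tau^2:=\mathrm{e}s^2/P$.

\emph{Energy.} From now on expectations are unconditional. Set $G_n=\E\|g_n\|^2$, $Y_n=\E\|v_n\|^2$ and $Z_n=\E\|e_n\|^2$, and let $G=\sum_{n\le N}G_n$ and $Z=\sum_{n\le N}Z_n$. With $I_n=\E\ip{g_n}{v_{n+1}}$, smoothness gives
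\begin{equation}\label{desc}
\E F(w_{n+1})\le\E F(w_n)+I_n+\tfrac L2Y_{n+1}.
\end{equation}
Substitute $hg_n=\mu v_n-v_{n+1}-he_n-h\zeta_n$ into $I_n$ and use Young's inequality twice:
\[
I_n\le\frac{\mu}{2h}(Y_n-Y_{n+1})-\frac\theta hY_{n+1}+\frac{\theta}{4h}Y_{n+1}+\frac h\theta Z_n+h\tau^2 .
\]
Insert this in \eqref{desc}, use $L\le\theta/h$, and sum. With $Q=\Delta+Nh\tau^2+hZ/\theta$ we obtain
\begin{equation}\label{energy}
\sum_{n\le N+1}Y_n\le\frac{4hQ}{\theta},\qquad G_n\le2L\big(\E F(w_n)-\inf F\big)\le2LQ\quad(n\le N).
\end{equation}

\emph{Gradients.} We have $\ip{g_n-g_{n-1}}{v_n}\le L\|v_n\|^2$. So, with $I_0=0$,
\[
I_n=\mu\E\ip{g_n}{v_n}-h\E\ip{g_n}{g_n+e_n}\le\mu I_{n-1}+\mu LY_n-\tfrac h2G_n+\tfrac h2Z_n .
\]
Let $c_n=1-\mu^{N-n+1}$. Unrolling and summing gives
\[
\theta\sum_{n\le N}I_n\le\sum_{n\le N}c_n\big(\mu LY_n-\tfrac h2G_n+\tfrac h2Z_n\big).
\]
By \eqref{desc}, $\sum_{n\le N}I_n\ge-\Delta-\frac L2\sum_{n\le N+1}Y_n$. Together with \eqref{energy}, this yields
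\[
\sum_{n\le N}c_nG_n\le\frac{2\theta\Delta}{h}+Z+\frac{4(1+\mu)LQ}{\theta},\qquad
\sum_{n\le N}(1-c_n)G_n\le\frac{2\mu LQ}{\theta}.
\]
Adding the two,
\[
G\le\frac{2\theta\Delta}h+\frac{10L}{\theta}(\Delta+Nh\tau^2)+\Big(1+\frac{(4+6\mu)hL}{\theta^2}\Big)Z .
\]
The last bracket is at most $(10-5\theta)/\theta$. When we insert \eqref{bias}, the coefficient of $G$ on the right is therefore at most $\frac2{15}\theta(10-5\theta)\le\frac23$. It follows that
\[
\frac GN\le6T_1+30T_2+30\mathrm e\,T_3+\frac{81}4\Big(1+\frac{10hL}{\theta^2}\Big)\beta^2 .\qedhere
\]
\end{proof}

The bound has two regimes.
\begin{itemize}
\item If $hL\le\theta^2$, momentum multiplies the effective step size by $1/\theta$ and leaves the drift unchanged.
\item If $hL>\theta^2$, the optimization error stalls at $T_2$, and the drift is amplified by $hL/\theta^2$.
\end{itemize}

\subsection{Tightness of the bound}
Let $N_0=1/\theta+\theta/(hL)$, so that $T_1+T_2=L\Delta N_0/N$. The starting point already satisfies $\|\nabla F(w_1)\|^2\le2L\Delta$, so an error of order $L\Delta$ means no progress.

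\begin{theorem}\label{lower}
Under \eqref{cond}, $\Err\ge c\Psi$ if $N\ge CN_0$, and $\Err\ge cL\Delta$ otherwise. If $\eta$ exceeds the largest value $\hat\eta$ allowed by \eqref{cond}, then $\Err\ge c\min\{L\Delta,\Psi|_{\eta=\hat\eta}\}$.
\end{theorem}

The first three terms are attained by quadratics. The fourth rests on the fact that mean-zero noise can act as a deterministic shift modulo a period. This is a discrete relative of transport by state-dependent diffusion \cite{But}. That local steps turn noise into bias is the idea behind the convex lower bounds of \cite{Woo,GYM}.

\begin{lemma}[Steering]\label{steer}
Let $x,y$ be two coordinates and let $r,\sigma>0$. Call $(x+y)\bmod r$ the phase of a point, fix a target phase, and put $D=\eta^2\sigma^2/(Br)$. Suppose $\eta|\partial_xF+\partial_yF|\le D/2$ everywhere. Then there is an unbiased oracle of variance at most $\sigma^2$, with noise only in coordinate $y$, such that every local iterate $w^j_{n,k}$ with $k\ge\lceil r/D\rceil$ has the target phase.
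\end{lemma}
\begin{proof}
At a query $w$, choose $\delta$ with $|\delta|\le\min\{D,r/2\}$ that shifts the phase of $w-\eta\nabla F(w)$ as close as possible to the target. Let $\xi$ be Bernoulli with mean $|\delta|/(Br)$, and add
\[
\eta^{-1}\big(\operatorname{sign}(\delta)Br\xi-\delta\big)
\]
to $\partial_yF(w)$. This noise has mean zero and variance at most $Br|\delta|/\eta^2\le\sigma^2$. Averaged over a batch, it changes the next $y$ by $\delta$ plus an integer multiple of $r$. So the distance $l_k$ from the phase to the target obeys $l_{k+1}\le(l_k-D/2)_+$, and $l_0\le r/2$.
\end{proof}

Fix once and for all a smooth $1$-periodic function $\psi$ and a point $\varphi_*$ with
\[
\psi(0)=0=\min\psi,\qquad-5\le\psi'\le1,\qquad\psi'(\varphi_*)=-5 .
\]
To obtain one, integrate a mean-zero periodic function with a narrow dip, and translate. If at least half of $K$ arguments equal $\varphi_*$ modulo $1$, then
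\begin{equation}\label{push}
\text{the average of $-\psi'$ over these $K$ arguments lies in }[2,5].
\end{equation}

\begin{proof}[Proof of Theorem \ref{lower}]
Since $\Err$ is a supremum, we may use a different instance for each term. For $F(w)=\lambda w^2/2$ on $\R$ with additive noise, the algorithm reads
\begin{equation}\label{lin}
v_{n+1}=\mu v_n-aw_n+\varepsilon_n,\qquad a=\alpha\big(1-(1-\eta\lambda)^K\big),
\end{equation}
with i.i.d.\ centered $\varepsilon_n$.

\emph{The term $T_1$.} Take no noise, $\lambda=\min\{L,\theta/(2hN)\}$ and $w_1=\sqrt{2\Delta/\lambda}$. Then $0\le a\le\theta/(2N)$. By induction, $-aw_1/\theta\le v_n\le0$ and $w_1/2\le w_n\le w_1$ for $n\le N$. Thus $\Err\ge\lambda\Delta/2\gtrsim\min\{L\Delta,T_1\}$.

\emph{The term $T_2$, for any $\eta$.} Take no noise, $\lambda=L$ and $w_1=\sqrt{2\Delta/L}$. If $\mu<1/2$, the first iterate alone gives $\Err\ge T_2$. Otherwise let $y_m=w_{m+1}/(w_1\mu^{m/2})$ and $t=(1+\mu-a)/(2\sqrt\mu)$. Then
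\[
y_0=1,\qquad y_1=2t-\sqrt\mu,\qquad y_{m+1}+y_{m-1}=2ty_m .
\]
If $|t|\ge1$, the sequence $\operatorname{sign}(t)^my_m$ is nondecreasing, so $|y_m|\ge1$. If $t=\cos\varphi$, then $y_{2m}+1=2\cos(m\varphi)y_m$. In both cases $y_m^2+y_{2m}^2\ge1/5$. Sum this over $0\le2m\le\min\{N-1,1/\theta\}$, where $\mu^{2m}\ge1/4$. We get $\sum_{n\le N}w_n^2\ge w_1^2\min\{N,1/\theta\}/80$. Hence $\Err\gtrsim\min\{L\Delta,T_2\}$.

\emph{The term $T_3$.} Take $\lambda=L$, $w_1=0$ and Gaussian noise of variance $\sigma^2$. By \eqref{cond},
\[
\frac{hL}2\le a\le hL,\qquad\rho^2:=\E\varepsilon_n^2=\frac{\alpha^2\eta^2\sigma^2}{PB}\sum_{k<K}(1-\eta L)^{2k}\ge\frac{h^2s^2}{4P}.
\]
Both $X_n=\E w_n^2$ and $Y_n=\E v_n^2$ are nondecreasing, because they are partial sums of squared impulse responses. Put $w_0=0$, $D_j=X_{j+1}-X_j$ and $H_j=\E[aw_jw_{j-1}+\frac{1+\mu}2v_j^2]$. Multiplying \eqref{lin} at index $j$ by $v_{j+1}+v_j$, and then by $2w_j$, gives
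\[
H_{j+1}-H_j+\tfrac\theta2\E(v_{j+1}+v_j)^2=\rho^2,\qquad
Y_{j+1}+\mu Y_j=D_j-\mu D_{j-1}+2aX_j .
\]
Let $n=\lceil1/\theta+\theta/a\rceil$. Averaging the first identity over $1\le j\le n$ gives $\rho^2\le a\theta X_{n+1}+3\theta Y_{n+1}$. Choose $m\in[2n,3n)$ with $D_m\le X_{3n}/n$. Averaging the second identity over $n\le j\le m$ gives
\[
Y_{n+1}\le(n^{-2}+\theta/n+2a)X_{3n}\le4aX_{3n}.
\]
So $L^2X_j\ge L^2\rho^2/(13a\theta)\ge T_3/52$ for all $j\ge3n$. Hence $\Err\gtrsim T_3$ for $N\ge CN_0$.

\emph{The term $T_4$.} We may assume $K\ge2$ and $\sigma>0$. Steering will supply a steady push. Momentum turns the push into speed, and the speed carries the iterates over slopes steeper than the push.

Let $c_0=\min\{10^{-3},(1+2\max|\psi''|)^{-1}\}$, and set
\[
\lambda=c_0L,\quad r=\frac{\eta\sigma}2\sqrt{\frac KB},\quad b=\lambda r,\quad\nu=h\lambda,\quad
\kappa=\max\Big\{1,\frac{\sqrt\nu}\theta\Big\},\quad V=\frac{hb}\theta,\quad n_0=\Big\lceil\frac1\theta\Big\rceil .
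\]
Then $\nu\le c_0\theta$ and $\nu\kappa\le c_0$. Let $\omega=2\nu/\theta$ if $\nu<\theta^2$, and $\omega=10\sqrt\nu$ otherwise. In the second case $\theta\le\sqrt\nu\le c_0$. In both cases $\omega\le1/100$ and $1/\omega\lesssim N_0$. Define
\[
U(p)=\frac{\nu}{\omega^2}\big[1-\cos\big(\omega(p-6n_0)_+\big)\big],\qquad f(x)=\frac{V^2}hU\Big(\frac xV\Big),\qquad
F(x,y)=f(x)+br\,\psi\Big(\frac{x+y}r\Big).
\]
Here $U'$ is $\nu$-Lipschitz and $f'$ is $\lambda$-Lipschitz, so $\nabla F$ is $L$-Lipschitz. For $x\ge6n_0V$, the derivative $f'$ is a sinusoid with amplitude between $b\kappa/10$ and $b\kappa$. We start at the origin, which minimizes $F$.

We have $\eta K(|\partial_xF|+|\partial_yF|)\le11\nu\kappa r\le r$, and $D=4r/K$. So Lemma \ref{steer} applies with target $r\varphi_*$. Since $\lceil K/4\rceil\le K/2$, \eqref{push} holds on every local run. During such a run $x$ moves by at most $r$, so $f'$ changes by at most $b$.

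Let $Vp_n$ and $Vu_n$ be the $x$-coordinates of $w_n$ and $v_n$. On every sample path we then have $p_1=u_1=0$ and
\begin{equation}\label{roll}
u_{n+1}=u_n+\theta(q_n-u_n)-U'(p_n),\qquad p_{n+1}=p_n+u_{n+1},\qquad q_n\in[1,6].
\end{equation}
We claim that $u_n\in[1/4,8]$ for all $n>n_0$. For $n\le n_0+1$, induction gives $p_n\le6(n-1)$, $U(p_n)=U'(p_n)=0$ and $1-\mu^{n-1}\le u_n\le6$. In particular $u_{n_0+1}\in[0.6,6]$.

If $\nu<\theta^2$, then $|U'|\le\theta/2$. So $u_{n+1}$ is a convex combination of $u_n$ and a number in $[1/2,13/2]$, and the claim follows.

If $\nu\ge\theta^2$, then $0\le U\le1/50$ and $|U'|\le\sqrt\nu/10$. Let $J_n=u_n^2/2+U(p_n)$. We show by induction that $u_n>0$ and $J_n\in[1/16,32]$, which implies $u_n\in[1/4,8]$. This holds at $n=n_0+1$. If it holds at $n$, then $\delta=u_{n+1}-u_n$ satisfies $|\delta|\le8\sqrt\nu$, so $0<u_{n+1}\le9$. By \eqref{roll} and Taylor's formula,
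\[
\big|J_{n+1}-J_n-\theta u_n(q_n-u_n)\big|\le\tfrac12\delta^2+|U'(p_n)\delta|+\tfrac\nu2u_{n+1}^2\le74\nu\le\theta/10 .
\]
Thus $|J_{n+1}-J_n|\le57\theta<1/16$, and only the two ends of the interval need checking. If $J_n\le1/8$, then $u_n\in[1/4,1/2]$ and $u_n(q_n-u_n)\ge1/8$, so $J_{n+1}\ge J_n$. If $J_n\ge31$, then $u_n\ge7$, so $J_{n+1}\le J_n$. The claim follows.

For $n>25n_0$ the angle $\omega(p_n-6n_0)$ is therefore nonnegative, and it grows by between $\omega/4$ and $8\omega$ per round. Any $\lceil8\pi/\omega\rceil+1$ consecutive such rounds cross an arc of length $2\pi/3$ on which $|\sin|\ge1/2$. At least $\lfloor\pi/(12\omega)\rfloor$ of them fall in that arc. So for $N\ge CN_0$, a constant fraction of all rounds have $|f'|\ge b\kappa/20$. Since $f'=\partial_xF-\partial_yF$, we have $\|\nabla F\|^2\ge f'^2/2$. Hence $\Err\gtrsim b^2\kappa^2\gtrsim T_4$.

\emph{Conclusion.} The four estimates give $\Err\gtrsim\Psi$ for $N\ge CN_0$. For smaller $N$ the first two give $\Err\gtrsim L\Delta$.

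Finally let $\eta>\hat\eta$. At $\hat\eta$ we have $T_1\le2T_2$ and $N_0\le3/\theta$. The estimate for $T_2$ holds for all $\eta$, so it covers $T_1$, $T_2$ and the case $N<CN_0$. The quantities $T_3$, $T_4$ and $N_0$ depend on $\eta$ and $L$ only through $\eta L$. For them we use the instances above with the smaller smoothness constant $L\hat\eta/\eta$.
\end{proof}

\subsection{The range of convergent step sizes}
For $\mu\ge1/2$, condition \eqref{cond} is necessary for convergence up to a constant factor. For small $\mu$ much longer steps still converge.

\begin{theorem}\label{range}
Let $\alpha=1$ and $\eta_*=L^{-1}\min\{1,(1-\mu)/(\mu^2K)\}$, with $\eta_*=1/L$ when $\mu=0$.
\begin{itemize}
\item[(a)] If $\eta\le\eta_*/608$, then either \eqref{cond} holds, or $\Err\le72L\Delta/N+121L^2W$, with $W$ as in \eqref{var}. In both cases $\Err\to0$ as $N\to\infty$ and $\sigma^2/B\to0$.
\item[(b)] If $\eta>4\eta_*$, there is a noiseless instance with bounded gradient on which $|F'(w_n)|$ is the same positive number for all $n$.
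\end{itemize}
\end{theorem}
\begin{proof}
(a) Suppose \eqref{cond} fails. Then $\mu<1/2$, since otherwise $hL\le\theta/152$. Hence $hL>1/4$. As $\mu^2hL\le1/608$, we also have $\mu^2\le1/152$.

Keep the notation $G_n,Y_n,G$ from Theorem \ref{upper}. Let $S_n=\eta\sum_{k<K}\E\|\nabla F(w_{n,k})\|^2$ and $S=\sum_{n\le N}S_n$. By Cauchy--Schwarz,
\[
\E\|w_{n,k}-w_n\|^2\le2k\eta S_n+2W\qquad(k\le K).
\]
Average the inequality $G_n\le2\E\|\nabla F(w_{n,k})\|^2+2L^2\E\|w_{n,k}-w_n\|^2$ over $0\le k<\lceil1/(4\eta L)\rceil\le K$. This gives the first bound below. The second follows from $v_{n+1}=\sum_{i\le n}\mu^{n-i}d_i$.
\[
G_n\le9LS_n+4L^2W,\qquad\sum_{n\le N}Y_n\le\theta^{-2}\sum_{n\le N}\E\|d_n\|^2\le8hS+8NW .
\]
Since $\eta L\le1$, the descent inequality for SGD gives $\E F(w_{n,K})\le\E F(w_n)-S_n/2+LW/2$. By smoothness and \eqref{var}, averaging the learners adds at most $LW/2$. Thus
\[
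\E F(w_n+d_n)\le\E F(w_n)-S_n/2+LW .
\]
Smoothness at $w_{n+1}=w_n+d_n+\mu v_n$ and Young's inequality give
\[
\E F(w_{n+1})\le\E F(w_n+d_n)+\frac{G_{n+1}}{36L}+\frac{19}2L\mu^2Y_n .
\]
Sum the first of these two inequalities over $n\le N$ and the second over $n<N$:
\[
\frac S2\le\Delta+NLW+\Big(\frac S4+\frac{NLW}9\Big)+\Big(\frac S8+\frac{NLW}2\Big).
\]
So $S\le8\Delta+13NLW$, and $G\le72L\Delta+121NL^2W$.

(b) Run the algorithm from $0$ with the constant gradient $-g<0$, and let $\mathcal Q\subset[0,\infty)$ be the set of query points. These points increase to infinity, with bounded gaps of length at least $\eta g$. Define $F'(x)=-g+L\operatorname{dist}(x,\mathcal Q)$ for $x\ge0$, and $F'=-g$ for $x<0$. Then $F'$ is bounded and $L$-Lipschitz, and the algorithm has the same trajectory on $F$.

Across a gap of length $l$, the value of $F$ changes by $Ll^2/4-gl$. If $\eta L>4$, all these changes are positive. Otherwise $\mu^2hL>4\theta$. The gap ending at $w_{n+1}$ has length at least $\mu v_n$, so
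\[
F(w_{n+1})-F(w_n)\ge L\mu^2v_n^2/4-gv_{n+1}.
\]
The right side has a positive limit, because $v_n\to hg/\theta$. In both cases $F$ is bounded below. Finally, $F(0)-\inf F$ is proportional to $g^2$, so it is at most $\Delta$ for small $g$.
\end{proof}

\subsection{Comparison with K-AVG}
Write $A=L\Delta/N$.

\medskip\noindent$\bullet$ \textbf{Tuned rates.} With bounds on both sides, we can compare the algorithms themselves.

\begin{corollary}\label{tuned}
Let $K\ge2$ and $\sigma>0$, and define
\[
R(\mu)=\frac A\theta+\sqrt{\frac{As^2}P}+\Big(\frac{A\theta s}\alpha\Big)^{2/3}.
\]
Then $\min\{L\Delta,R(\mu)\}\lesssim\inf_{\eta>0}\Err\lesssim R(\mu)$. Moreover,
\[
\inf_\mu R(\mu)\asymp\frac{L\Delta}N+\sqrt{\frac{L\Delta\sigma^2}{NKPB}}+\Big(\frac{L\Delta}N\Big)^{4/5}\Big(\frac{\sigma^2}{\alpha^2KB}\Big)^{1/5},
\]
and this order is attained at $1-\mu=\min\{1,(A\alpha^2/s^2)^{1/5}\}$.
\end{corollary}
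\begin{proof}
With $t=hL/\theta$,
\[
\Psi\asymp\frac At+\frac A\theta+\frac{ts^2}P+\Big(1+\frac t\theta\Big)\frac{t^2\theta^2s^2}{\alpha^2}.
\]
By the weighted AM--GM inequality, $\Psi\gtrsim R(\mu)$ for all $t>0$. Theorem \ref{lower} then gives the lower bound for every $\eta$. For the upper bound, apply Theorem \ref{upper} with
\[
t=\min\big\{\theta/2,\ (AP/s^2)^{1/2},\ (A\alpha^2/(\theta^2s^2))^{1/3}\big\},
\]
which satisfies \eqref{cond}. Finally, the first and third terms of $R(\mu)$ have geometric mean $A^{4/5}(s/\alpha)^{2/5}$ with weights $2/5$ and $3/5$. The stated $\mu$ equalizes them, unless $\theta=1$ and the first term dominates.
\end{proof}

The drift term of K-AVG thus has order $N^{-2/3}$, and that of tuned M-AVG has order $N^{-4/5}$. As $\alpha\to\infty$ we recover the known rate of minibatch SGD.

\medskip\noindent$\bullet$ \textbf{Schedules do not help.} One might hope to do better with warm-up, decay, scheduled restarts, or a careful choice of output. The next theorem rules this out for the drift term.

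\begin{theorem}\label{sched}
Let $K\ge2$ and $\bar\mu\in[0,1]$. Suppose round $n$ uses $\eta_n\in(0,4/L]$ and $\mu_n\in[0,\bar\mu]$, both fixed in advance. There is an instance satisfying Assumption \ref{ass} on which, almost surely, every $w$ in the convex hull of the query points of rounds $1,\dots,N$ obeys
\[
\|\nabla F(w)\|^2\ge c\min\Big\{L\Delta,\ s^2,\ A^{4/5}\Big(\frac s\alpha\Big)^{2/5}+\Big(\frac{A(1-\bar\mu)s}\alpha\Big)^{2/3}\Big\}.
\]
\end{theorem}
\begin{remark}
The drift terms exceed $A$ only if $s^2\ge A$, and then each is at most $s^2$. So the cap $s^2$ costs nothing where drift matters. The case $\bar\mu=0$ covers K-AVG with a step size schedule.
\end{remark}
\begin{proof}
We may assume $\sigma>0$. We combine Lemma \ref{steer} with a one-sided version of the chain function of Carmon, Duchi, Hinder and Sidford \cite{CDHS}.

\emph{The function.} Fix three smooth functions with bounded first and second derivatives:
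\begin{itemize}
\item $\chi$ is nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$;
\item $\Phi\ge0$ is bounded and nondecreasing, with $\Phi'\ge1$ on $[-1,2]$;
\item $\phi$ is nonincreasing, vanishes on $[0,\infty)$, and has $\phi'=-1$ on $(-\infty,-1]$.
\end{itemize}
For $x,y\in\R^J$ and $z\in\R$, with $x_0=2$, let
\[
f(x)=\sum_{i=1}^J\big[\phi(x_i)-\chi(x_{i-1})\Phi(x_i)\big],\qquad
\bar F(x,y,z)=f(x)+\Gamma_0\sum_{i=1}^J\psi(-x_i-y_i)-\arctan z .
\]
Here $\Gamma_0$ is an absolute bound on all $|\partial_if|$. Then $|\partial_{x_i}\bar F|+|\partial_{y_i}\bar F|\le\Gamma:=11\Gamma_0$, and $\bar F(0)-\inf\bar F\le CJ$. Each row of the Hessian has boundedly many nonzero entries, all bounded. So $\nabla\bar F$ is $\ell$-Lipschitz for an absolute constant $\ell\ge16\Gamma$.

If $x_J\le1$, the first index $i$ with $x_i<2$ satisfies $\partial_if\le\phi'(x_i)-\Phi'(x_i)\le-1$. Since $\partial_if=\partial_{x_i}\bar F-\partial_{y_i}\bar F$,
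\begin{equation}\label{big}
x_J\le1\quad\Longrightarrow\quad\|\nabla\bar F\|^2\ge1/2 .
\end{equation}

For $0<b\le s/(4\Gamma)$, put $F(w)=(\ell b^2/L)\bar F(Lw/(\ell b))$ and start at $0$. The gradient of $F$ is $L$-Lipschitz and equals $b\nabla\bar F$ at the rescaled point. In rescaled coordinates the algorithm runs on $\bar F$, with steps $\bar\eta_n=\eta_nL/\ell\le1/(4\Gamma)$ and with $\bar s=s/b\ge4\Gamma$ in place of $s$. Set
\[
\gamma=\frac{2\alpha\Gamma}{\bar s},\qquad
m=\Big\lceil\max\Big\{\frac1{\sqrt{2\gamma}},\frac{1-\bar\mu}{2\gamma}\Big\}\Big\rceil,\qquad J=\lceil N/m\rceil .
\]
Divide the rounds into consecutive blocks of length $m$.

\emph{The oracle.} We put no noise in $z$. This coordinate is then deterministic, common to all learners, and strictly increasing from each query time to the next. A fixed oracle can therefore read the round number from the query point.

Call round $n$ \emph{long} if $\bar\eta_nK\bar s\ge2$. In a long round of block $i$, use Lemma \ref{steer} on $(x_i,y_i)$ with period $1$ and target $-\varphi_*$. The lemma applies because $D=\bar\eta_n^2K\bar s^2\ge\max\{4/K,2\bar\eta_n\bar s\}$. At all other queries the oracle is exact.

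\emph{One round of block $i$.} In a long round the target phase is reached within $k_0=\lceil1/D\rceil\le K/2$ steps. Until then $x_i$ grows by at most
\[
k_0\bar\eta_n\Gamma\le\bar\eta_n\Gamma+\Gamma/(2\bar s)\le1/2 .
\]
Afterwards $\partial_{x_i}\bar F\ge4\Gamma_0$, so $x_i$ decreases. By \eqref{push}, its net change over the local run is negative.

In any other round $x_i$ moves by at most $\bar\eta_nK\Gamma\le2\Gamma/\bar s\le1/2$. In both cases the local values of $x_i$ exceed its value at $w_n$ by at most $1/2$, and the $x_i$-coordinate of $\alpha d_n$ is at most $\gamma$.

\emph{Induction over blocks.} Suppose that at the start of block $i$ all coordinates $x_l,y_l$ with $l\ge i$ vanish, together with their velocities. After $j\le m-1$ rounds of the block, the global iterate has
\[
x_i\le\gamma\min\{j^2,\ j/(1-\bar\mu)\}\le1/2 ,
\]
where the second entry is omitted if $\bar\mu=1$. So $x_i\le1$ at every query of the block. Since $\chi$ vanishes on $(-\infty,1]$ and $\phi'(0)=\psi'(0)=0$, all coordinates with $l>i$ receive zero gradient. They also receive no noise, so the hypothesis passes to block $i+1$.

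Thus $x_J\le1$ at every query point, and hence on their convex hull. By \eqref{big}, $\|\nabla F\|^2\ge b^2/2$ there.

\emph{Choice of $b$.} The initial gap is at most $C(b^2/L)(1+N/m)$. This is at most $\Delta$ if $b^2\le cL\Delta$ and $b^2\le cAm$. By the definition of $m$, the second requirement holds if
\[
b^{5/2}\le cA(s/\alpha)^{1/2}\qquad\text{or}\qquad b^3\le cA(1-\bar\mu)s/\alpha ,
\]
with a smaller $c$. Take the largest $b\le s/(4\Gamma)$ allowed by these conditions.
\end{proof}

\subsection{Tuning guidelines}
Suppose $K\ge2$, and we want $\Err\lesssim\epsilon^2\ll L\Delta$ with a linear speedup. By this we mean that the total number of samples is $NKPB\asymp L\Delta\sigma^2/\epsilon^4$, as for serial SGD. Then $As^2/P\asymp\epsilon^4$. By Corollary \ref{tuned}, the target is reachable if and only if
\begin{equation}\label{rounds}
N\gtrsim\frac{L\Delta}{\epsilon^2}\max\Big\{\frac1{1-\mu},\ \frac{(1-\mu)^2P}{\alpha^2}\Big\}.
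\end{equation}

\noindent$\bullet$ \textbf{Adding learners.} For $\alpha=1$ the best choice in \eqref{rounds} is $1-\mu\asymp P^{-1/3}$. This confirms and quantifies the advice of \cite{CL} to raise $\mu$ with $P$.

\medskip\noindent$\bullet$ \textbf{Replacing K-AVG by M-AVG.} The number of rounds falls from order $PL\Delta/\epsilon^2$ to order $P^{1/3}L\Delta/\epsilon^2$. At a fixed sample budget and batch size, $K$ may therefore be larger by a factor of order $P^{2/3}$.

\medskip\noindent$\bullet$ \textbf{Using a server learning rate.} The round count $L\Delta/\epsilon^2$ of minibatch SGD is reached exactly when $\alpha\gtrsim\sqrt P$ and $1-\mu\asymp1$. Block momentum is thus only a partial substitute for a server learning rate.

\section{Conclusions}
Under condition \eqref{cond}, the worst-case error of M-AVG has order $\Psi$ whenever the run is long enough to make progress. Longer steps give no gain in order, and convergence is lost at steps of order $\eta_*$. Momentum improves the drift exponent from $2/3$ to $4/5$, and predetermined schedules cannot improve it further.

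Three questions remain. For small $\mu$ and $\eta KL\gg1$, we have not shown that the noise term in Theorem \ref{range}(a) is sharp. Theorem \ref{sched} does not cover parameters adapted to the observed gradients. Finally, our steering oracles are discontinuous and depend on the parameters of the algorithm. Assumption \ref{ass} permits this, but narrower noise models may allow better rates.

\end{document}
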